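# How Many Common Messages Does Partial Decode-Forward Need? Gaussian Networks with $N$ Relays and Orthogonal Source Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a source that reaches $N$ relays over separate noiseless links, and relays that reach one destination over a scalar Gaussian multiple-access channel. Gains and link capacities are arbitrary, and there are no other links. The partial decode-forward scheme of Tang and Vu superimposes one common message part on private parts. We ask what is lost by superimposing at most $L$ common parts in each channel use, when the parts and the relays that share them may change over time. We show that the worst-case gap to capacity is one half of the $(L+1)$-fold iterated logarithm of $N$, truncated at zero, to within $2.4$ nats for all $N$ and $L$. One common part at a time therefore loses $\frac12\log\log N+O(1)$ in the worst case, and $\log^*N-O(1)$ parts at a time are necessary and sufficient for a bounded gap. The converse allows arbitrary codebooks and schedules. As a by-product, we show that the compact rate expression of Tang and Vu can exceed capacity.

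## I. Introduction

The three-node relay channel goes back to van der Meulen [1]. One of the strategies of Cover and El Gamal [2] is partial decode-forward, in which the relay recovers and retransmits a portion of the message. With $N$ relays, each of the $2^N-1$ groups of relays could be given its own portion. Xie and Kumar [3] give the whole message to every relay, and Ghabeli and Aref [4] treat all groups for two relays. Tang and Vu [5] keep the scheme manageable for general $N$ by using a single common part together with private parts.

Such schemes have also been compared with capacity. For a Gaussian broadcast first hop, Chern and Özgür [6] obtain a gap of $O(\log N)$ with private parts only, and Li and Kim [7] obtain $\frac12\log N$ with $N$ nested parts. Niesen and Diggavi [8] obtain a constant gap in the symmetric case by amplify-forward.

The network with orthogonal source links, also called the single-user cloud radio downlink, is studied in [9]–[12]. Its capacity is known for certain parameter ranges. For arbitrary gains and link capacities, the best published guarantee that we know of is the gap $\frac12\log(eN)$ of Ganguly, Hong and Kim [13], obtained by distributed decode-forward [14]. In this setting, message splitting is known as data sharing. It is usually considered wasteful for large groups, because a part that many relays beamform occupies all of their links [15].

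These results do not say whether one common part is enough, or what each further one gains. We answer this question for orthogonal source links. The worst-case gap to capacity is as follows, up to an additive constant.

| Common parts per channel use | Worst-case gap |
|---|---|
| $0$ | $\frac12\log N$ |
| $1$ | $\frac12\log\log N$ |
| $2$ | $\frac12\log\log\log N$ |
| $\log^*N$ | constant |

For large $N$, plain message splitting thus improves on the guarantee of [13] already with one common part at a time. It is essential that the groups change over time: with only $K$ common parts in the whole code, the gap can be as large as $\frac12\log(N/K)-O(1)$.

## II. Preliminaries

### A. Gaussian Relay Networks with Orthogonal Source Links

Logarithms are natural and rates are in nats. The source has a noiseless link of capacity $c_k\ge0$ to relay $k\in T=\{1,\dots,N\}$. The destination receives

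$$Y=\sum_{k\in T}g_kX_k+Z,\qquad Z\sim\mathcal N(0,1),\quad g_k\ge0 .$$

A code of length $n$ and rate $R$ has the following components:

- A message $M$, uniform on a set of size $e^{nR}$.
- For each relay, an index $J_k$ that is a function of $M$ and takes at most $e^{nc_k}$ values.
- For each relay, a codeword $X_k^n=x_k^n(J_k)$ with $\mathbb E\|X_k^n\|^2\le n$.
- A decoder that estimates $M$ from $Y^n$.

We suppress the one-block relaying delay, which does not affect rates. The capacity $C$ is the supremum of rates achievable with vanishing average error probability. For such codes, Fano's inequality gives $n(R-\epsilon_n)\le I(M;Y^n)$ with $\epsilon_n\to0$.

### B. Definitions and Notation

- A *partial decode-forward code* writes $M$ as a tuple of independent uniform parts $M_p$ of rates $R_p$. Each part has a nonempty *audience* $A_p\subseteq T$, and $J_k=(M_p:k\in A_p)$. A part is *private* if $|A_p|=1$ and *common* otherwise.
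- The code has *depth at most $L$* if, for each time $t$, there is a set of at most $L$ *active* common parts such that every $X_{kt}$ depends only on the private parts and active parts held by relay $k$. The encoding functions and the schedule are otherwise unrestricted.
- $C_L$ is the supremum of rates achievable with depth at most $L$.
- $\lambda_0=N$ and $\lambda_{j+1}=\max\{1,\log\lambda_j\}$. This sequence is nonincreasing, and $\log^*N$ is the least $j$ with $\lambda_j=1$.

On our network, the scheme of [5] has depth one, since the common messages of all its blocks together form one part with audience $T$. Time-sharing that scheme among different sets of relays also gives depth one.

For $S\subseteq T$, let $S^c=T\setminus S$. For $\delta\in\mathcal D=\prod_k[0,\min\{c_k,\frac12\}]$, define

$$a(S)=\Big(1+\sum_{k\in S}g_k^2\Big)^{1/2},\qquad b(S,\delta)=\sum_{k\in S}g_k\sqrt{2\delta_k},$$

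$$\phi(S,\delta)=\sum_{k\in S^c}(c_k-\delta_k)+\log\big(a(S)+b(S,\delta)\big),\qquad \Phi=\max_{\delta\in\mathcal D}\min_{S\subseteq T}\phi(S,\delta).$$

The variable $\delta_k$ represents the link capacity that relay $k$ spends on coherence with other relays. The cut-set bound is too loose for our purpose (see Section IV-C), so we use the following auxiliary bound, proved in Appendix A.

**Lemma 1.** *Every network of Section II-A satisfies $C\le\Phi$.*

## III. A Layered Partial Decode-Forward Scheme

We divide time into slots. In each slot, the relays superimpose $L$ common layers on their private codewords.

- $U_k$ carries the private part of relay $k$ and is coded across all slots.
- $W_1$ carries a common part with a low rate limit and a large audience.
- Each subsequent $W_l$ has a rate limit up to exponentially larger, and a correspondingly smaller audience.

The reason for this growth is simple. Once a layer has delivered $r$ nats, the next layer can afford a received power smaller by a factor $e^{2r}$. Its audience can then be exponentially smaller, so the same link budget supports an exponentially larger rate.

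**Theorem 1.** *For every network of Section II-A and every $L\ge0$,*

$$C_L\ \ge\ \Phi-\tfrac12\log\lambda_L-2.4\ \ge\ C-\tfrac12\log\lambda_L-2.4 .$$

*Proof.* The second inequality is Lemma 1. For the first, fix a $\delta$ attaining $\Phi$. Put $r_l=\lambda_{L+1-l}$ for $1\le l\le L+1$. Then

$$r_1=\lambda_L,\qquad r_{L+1}=N,\qquad r_l\ge1,\qquad r_{l+1}\le e^{r_l}.\tag{1}$$

### A. Codebook generation

Let $Q=(Q_{kl})_{k\in T,\,1\le l\le L}$ have independent Bernoulli entries with means

$$p_{kl}=2^{-l}\delta_k/r_l\le\tfrac14 .$$

To each value $q$ with probability $P(q)>0$, assign a slot of $nP(q)+O(1)$ channel uses. This schedule is fixed and known to all nodes. Split the message as follows.

- Relay $k$ has a private part of rate $R_k$, with codewords $U_k$ of length $n$.
- Each pair $(q,l)$ has a part of rate $R_{q,l}$ and audience $\{k:q_{kl}=1\}$, with codewords $W_l$ that occupy slot $q$.

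All rates are normalized by $n$, and all codeword symbols are drawn independently from $\mathcal N(0,1)$. We impose the limits

$$R_k\le c_k-\delta_k,\qquad R_{q,l}\le P(q)\,r_l .\tag{2}$$

### B. Encoding

The source sends every part to its audience. By (2), link $k$ carries at most $c_k-\delta_k+\sum_lp_{kl}r_l\le c_k$.

In slot $q$, relay $k$ transmits

$$X_k=\frac{U_k}{\sqrt2}+\sum_{l=1}^L2^{-(l+1)/2}\frac{q_{kl}}{\sqrt{p_{kl}}}\,W_l ,$$

with the convention $0/0=0$. The depth is at most $L$. The expected power, averaged over time, is at most $\frac12+\sum_{l=1}^L2^{-l-1}<1$ up to a vanishing rounding term. Hence the random codebook meets the power constraints with probability tending to one.

Writing $B_l=\sum_{k\in T}g_kQ_{kl}/\sqrt{p_{kl}}$, the signal received in slot $Q$ is

$$Y=\sum_{k\in T}\frac{g_kU_k}{\sqrt2}+\sum_{l=1}^L2^{-(l+1)/2}B_lW_l+Z .$$

### C. Decoding

The destination sees a Gaussian multiple-access channel with one independent codebook per part, and it decodes all parts jointly.

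A set $\mathcal E$ of parts consists of a set $S$ of private parts and, for each slot $q$, a set $\Lambda_q$ of layers. Define

$$f(\mathcal E)=\mathbb E\,\tfrac12\log\Big(1+\tfrac12\sum_{k\in S}g_k^2+\sum_{l\in\Lambda_Q}2^{-l-1}B_l^2\Big).$$

By the usual multiple-access analysis [16], the probability that exactly the parts in $\mathcal E$ are wrong vanishes if their total rate is below $f(\mathcal E)$. Thus, after an arbitrarily small proportional reduction, we can use any nonnegative rates that satisfy (2) and

$$\sum_{p\in\mathcal E}R_p\le f(\mathcal E)\quad\text{for all }\mathcal E.\tag{3}$$

A part with empty audience has rate zero by (3) and is discarded.

### D. Combination Process

As in [6], [7], we eliminate the individual rates by a theorem of Edmonds [17]. It states that if $f$ is nondecreasing and submodular with $f(\emptyset)=0$, then the largest total rate subject to (3) and $0\le R_p\le\bar R_p$ is $\min_{\mathcal E}[f(\mathcal E)+\sum_{p\notin\mathcal E}\bar R_p]$.

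Our $f$ has these properties, being an average of concave increasing functions of nonnegative additive set functions. The sets $\Lambda_q$ can be chosen separately for each slot, so

$$C_L\ge\min_{S\subseteq T}\Big[\sum_{k\in S^c}(c_k-\delta_k)+\mathbb E\,\Psi_S\Big],\tag{4}$$

where

$$\Psi_S=\min_{\Lambda\subseteq\{1,\dots,L\}}\Big[\sum_{l\le L,\ l\notin\Lambda}r_l+\tfrac12\log\Big(1+\tfrac12\sum_{k\in S}g_k^2+\sum_{l\in\Lambda}2^{-l-1}B_l^2\Big)\Big].$$

Fix $S$, and abbreviate $a=a(S)$ and $b=b(S,\delta)$. Put $B_{L+1}=0$ and, for $1\le l\le L+1$,

$$s_l=\sum_{j<l}r_j,\qquad \Gamma_l=\tfrac12a^2+2^{-l-1}B_l^2 .$$

Let $l$ be the least element of $\Lambda$, or $L+1$ if $\Lambda$ is empty. The bracket defining $\Psi_S$ is then at least $s_l+\frac12\log\Gamma_l$. Bounding a maximum by a sum and applying Jensen's inequality gives

$$\mathbb E\,\Psi_S\ge\log(a+b)-\tfrac12\log\sum_{l=1}^{L+1}e^{-2s_l}\,\mathbb E\frac{(a+b)^2}{\Gamma_l}.\tag{5}$$

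Let $\kappa_l=(2^{l+1}r_l)^{1/2}\ge2$. We claim that

$$\mathbb E\frac{(a+b)^2}{\Gamma_l}\le\kappa_l^2\Big(\frac92+2^{l+1}\Big)=r_l\,(9\cdot2^l+4^{l+1}).\tag{6}$$

For $l\le L$, consider $B_l'=\sum_{k\in S}g_kQ_{kl}/\sqrt{p_{kl}}\le B_l$. Its mean is $b/\kappa_l$ and its variance is at most $a^2$. Hence $\eta=|B_l'-b/\kappa_l|/a$ satisfies $\mathbb E\eta^2\le1$, and

$$a+b\le(1+\kappa_l\eta)\,a+\kappa_lB_l .$$

The Cauchy–Schwarz inequality gives

$$(a+b)^2\le\big[2(1+\kappa_l\eta)^2+2^{l+1}\kappa_l^2\big]\Gamma_l .$$

Since $\mathbb E(1+\kappa_l\eta)^2\le(1+\kappa_l)^2\le\frac94\kappa_l^2$, we obtain (6). For $l=L+1$, use $b\le\sum_{k\in S}g_k\le a\sqrt N$. The ratio in (6) is then at most $2(1+\sqrt N)^2\le8r_{L+1}$, so (6) holds in this case too.

By (6), the first term of the sum in (5) is at most $34\lambda_L$. For $l\ge2$, (1) gives

$$e^{-2s_l}r_l\le e^{-2s_{l-1}-r_{l-1}}\le e^{3-2l}.$$

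The remaining terms therefore total at most

$$\sum_{l\ge2}e^{3-2l}(9\cdot2^l+4^{l+1})=\frac{36/e}{1-2e^{-2}}+\frac{64/e}{1-4e^{-2}}<70 .$$

The whole sum is at most $104\lambda_L$, and $\frac12\log104<2.4$. Substituting (5) into (4) completes the proof. ∎

## IV. Symmetric Gaussian Relay Networks

Call the network with $c_k=g_k=1$ for all $k$ the *unit network*. It is a worst case, up to a constant, for every depth simultaneously.

**Theorem 2.** *For the unit network with $N\ge1$ relays and every $L\ge0$,*

$$C-C_L\ge\tfrac12\log\lambda_L-2.4 .$$

*Proof.* Take a code of depth at most $L$ from a sequence with vanishing error probability, and define

$$\Delta=\tfrac12\log\big(N(N+1)\big)-R+\epsilon_n .$$

At time $t$, list the numbers $\log(N/|A_p|)$ of the active common parts. Pad the list with copies of $\log N$ and sort it, to obtain

$$0\le y_{t,1}\le\dots\le y_{t,L+1}=\log N .$$

For $1\le x\le N$, let $u_t(x)$ be the smallest entry that is at least $\log x$. Appendix B proves that

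$$\frac1n\sum_tu_t(x)\le2(x+\Delta),\qquad\frac1n\sum_ty_{t,1}\le2\Delta .\tag{7}$$

In particular, $\Delta\ge0$. The first inequality limits how often the list can have a long jump. We show that a list of only $L+1$ entries must consequently start high at most times.

### A. Counting the layers

We prove that

$$\Delta\ge\tfrac12\log(\lambda_L/16)-\tfrac12-e^{-2}.\tag{8}$$

This is immediate if $\lambda_L\le16$. Assume $\lambda_L>16$, so that $\lambda_j=\log\lambda_{j-1}$ for $1\le j\le L$.

Let $F_l(x)$ be the fraction of times $t$ with $y_{t,l}<\log x$, and let $1<x'\le N$. If $y_{t,l}<\log x$ and $y_{t,l+1}\ge\log x'$, then $u_t(x)\ge\log x'$. Markov's inequality and (7) give

$$F_l(x)\le F_{l+1}(x')+\frac{2(x+\Delta)}{\log x'}.\tag{9}$$

We now show by downward induction on $l$ that

$$F_l(x)\le\frac{16(x+\Delta)}{\lambda_{L+1-l}}\qquad(1\le x\le N).\tag{10}$$

For $l=L+1$, the left side is zero. For $l\le L$, put $\nu=\lambda_{L-l}$ and take $x'=\sqrt\nu$ in (9). Using $x\ge1$, $\Delta\ge0$ and $\log\nu\le(2/e)\sqrt\nu$, we get

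$$F_l(x)\le\frac{16(\sqrt\nu+\Delta)}{\nu}+\frac{4(x+\Delta)}{\log\nu}\le\Big(\frac{32}e+4\Big)\frac{x+\Delta}{\log\nu}.$$

Since $32/e+4<16$ and $\log\nu=\lambda_{L+1-l}$, this proves (10).

Put $\tau=\log(\lambda_L/16)\in(0,\log N]$. The second inequality of (7), together with (10) for $l=1$, gives

$$2\Delta\ge\int_0^\tau\big(1-F_1(e^y)\big)\,dy\ge\int_0^\tau\big(1-e^{-\tau}(e^y+\Delta)\big)\,dy\ge\tau-1-\Delta\tau e^{-\tau}.$$

If $\Delta\ge\tau/2$, then (8) already holds. Otherwise $\Delta\tau e^{-\tau}\le\frac12\tau^2e^{-\tau}\le2e^{-2}$, and (8) follows.

### B. Comparison with capacity

We apply the Marton coding bound of Saeedi Bidokhti, Kramer and Shamai [12, Theorem 3 of the arXiv version]. For the unit network and any $0\le\rho<1$, it states that

$$C\ge\min\Big\{N+\tfrac12\log\big[(1-\rho)^{N-1}(1+(N-1)\rho)\big],\ \ \tfrac12\log\big[1+N(1+(N-1)\rho)\big]\Big\}.$$

Take $\rho=\frac12$. The first term is at least $N/2\ge\log N$, and the second equals $\frac12\log(1+N(N+1)/2)$. Both are at least $\frac12\log(N(N+1)/2)$. Combining this with (8) and letting $\epsilon_n\to0$ yields

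$$C-C_L\ge\tfrac12\log\lambda_L-\big(\tfrac12\log32+\tfrac12+e^{-2}\big).$$

The constant in parentheses is less than $2.4$. ∎

**Corollary 1.** *Let $G(N,L)$ be the supremum of $C-C_L$ over all $N$-relay networks of Section II-A. Then*

$$\big|G(N,L)-\tfrac12\log\lambda_L\big|\le2.4\qquad\text{for all }N\ge1,\ L\ge0 .$$

*In particular, $G(N,L(N))$ is bounded in $N$ if and only if $L(N)\ge\log^*N-O(1)$.*

*Proof.* The estimate combines Theorems 1 and 2. If $\lambda_L$ is bounded, a bounded number of further iterations reaches $1$. Conversely, if $\lambda_{L+m}=1$, then $\lambda_j\le e^{\lambda_{j+1}}$ bounds $\lambda_L$ in terms of $m$ alone. ∎

### C. Special Networks

Our scheme uses few common parts at a time but many in total. The next result shows that many are needed.

**Corollary 2.** *Let $1\le K\le N$, $c_k=1/K$ and $g_k=1/\sqrt N$. Partial decode-forward codes with at most $K$ common parts in total lose at least $\frac12\log(N/K)-3.8$ from capacity.*

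*Proof.* Given all the common parts, the relay inputs are independent. Revealing these parts to the destination therefore gives, in any network,

$$R-\epsilon_n\le\sum_{p\text{ common}}R_p+\tfrac12\log\Big(1+\sum_kg_k^2\Big).\tag{11}$$

Here each part has rate at most $1/K$, so the right side is below $1.4$.

Now take $\delta_k=1/(2K)$. Then $\phi(S,\delta)$ is a concave function of $|S|$. It equals $N/(2K)\ge\frac12\log(N/K)$ at $S=\emptyset$ and is at least $\frac12\log(N/K)$ at $S=T$. Thus $\Phi\ge\frac12\log(N/K)$. Theorem 1 with $L=\log^*N$ gives $C\ge\Phi-2.4$. ∎

On the unit network, (11) limits the scheme of [5] on any fixed set of relays to $1+\frac12\log(N+1)$. The capacity is $\log N+O(1)$, so this is asymptotically half of it.

We defined $C_L$ through codes rather than through the compact expression of [5, Theorem 1]. That expression charges the common rate to only one relay in each cut, although every relay must receive it. As a result, it is not always achievable.

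**Corollary 3.** *For $c_k=\log N$ and $g_k=g=N^{N-1}$, the expression in [5, Theorem 1] exceeds capacity by at least $\frac12\log(N/\log N)-O(1)$ as $N\to\infty$.*

*Proof.* The expression has one term for the total rate and one for each proper subset $S$ of $T$. We evaluate it in the notation of [5]. Let the $U_k$ be independent uniform inputs to the $N$-ary links, and let $W_0,\dots,W_{N-1}$ be constant. Put $X_k=W_N+V_k$, where $W_N,V_1,\dots,V_N$ are uniform on $[-\frac12,\frac12]$ and independent of each other and of the $U_k$.

The total-rate term is at least $h(gNW_N)-h(Z)=N\log N-h(Z)$. The term for $S=\emptyset$ is at least $N\log N$. Every other term is at least $h(gV_1)-h(Z)+\log N=N\log N-h(Z)$. The expression is therefore at least $N\log N-O(1)$.

For the capacity, apply Lemma 1 with $S=\emptyset$ and $S=T$. With $D=\sum_k\delta_k$ at the maximizer, we have $a(T)\le g\sqrt{2N}$ and $b(T,\delta)\le g\sqrt{2ND}$. Hence

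$$C\le N\log N-\max\Big\{D,\ \tfrac12\log N-\log\big(\sqrt2\,(1+\sqrt D)\big)\Big\}.$$

Considering $D\ge\frac12\log N$ and $D<\frac12\log N$ separately proves the claim. ∎

Since $|X_k|\le1$, sufficiently fine quantization of the inputs and output gives a discrete memoryless example as well. The same inputs show that the cut-set bound is at least $N\log N-O(1)$ here, so it could not replace Lemma 1.

## V. Conclusion

For Gaussian relay networks with orthogonal noiseless source links, we determined the worst-case loss of partial decode-forward at every superposition depth, to within $2.4$ nats. Each additional common part per channel use adds one iteration to the logarithm in the gap. The scheme rotates the audiences over time and gives exponentially higher rate limits to exponentially smaller audiences. The converse shows that no other codebooks or schedule of the same depth improve the worst case by more than a constant. Our results do not cover a broadcast first hop or links between relays, and we have not minimized the number of slots.

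## Appendix A: Proof of Lemma 1

Charging the links for dependence between the relays is an idea from [9]–[12]. Transportation inequalities were applied to relay converses by Bai, Wu and Özgür [18].

**Ordering the relays.** A concave increasing function of a nondecreasing submodular function is submodular. Applying this to the square root and then to the logarithm shows that $\phi(S,\delta)$ is submodular in $S$. It is also continuous and concave in $\delta$. By the minimax theorem, the compact set of distributions $\mu$ on subsets of $T$ that satisfy

$$\mathbb E_\mu\phi(S,\delta)\le\Phi\quad\text{for all }\delta\in\mathcal D\tag{12}$$

is nonempty. Choose a member that maximizes $\mathbb E_\mu|S|^2$.

If two incomparable sets had positive mass, moving equal mass from them to their union and intersection would preserve (12) and increase $\mathbb E_\mu|S|^2$. The support is therefore a chain. Relabel the relays so that it consists of sets $S_j=\{j+1,\dots,N\}$. Then

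$$\min_{0\le j\le N}\phi(S_j,\delta)\le\Phi\quad\text{for all }\delta\in\mathcal D.\tag{13}$$

**The cuts.** Take any code, not necessarily a partial decode-forward code. Write $J_1^j=(J_1,\dots,J_j)$, and put

$$d_k=\tfrac1nI(J_k;J_1^{k-1})\le c_k,\qquad\delta_k=\min\{d_k,\tfrac12\}.$$

Then $\delta\in\mathcal D$. Fix $j$, and let $V=\sum_{k>j}g_kX_k^n+Z^n$. We have

$$n(R-\epsilon_n)\le H(J_1^j)+I(M;Y^n|J_1^j)\le n\sum_{k\le j}(c_k-\delta_k)+h(V)-h(Z^n).\tag{14}$$

**Bounding the entropy.** Talagrand's inequality [19] states that a random vector $V'\in\mathbb R^n$ can be coupled with $G\sim\mathcal N(0,I_n)$ so that $\mathbb E\|V'-G\|^2\le2D(P_{V'}\|P_G)$.

Apply it to $V'=\alpha V$, with $\alpha>0$ chosen so that $h(\alpha V)=h(G)$. The right side then equals $\mathbb E\|\alpha V\|^2-n$. Expanding the square gives $\alpha\,\mathbb E\langle V,G\rangle\ge n$, that is,

$$h(V)-h(Z^n)\le n\log\big(\tfrac1n\mathbb E\langle V,G\rangle\big).\tag{15}$$

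We place $G$ on the probability space of the code by drawing it from its conditional law given $V$.

Let $m_k=\mathbb E[X_k^n|J_1^{k-1}]$. The vectors $X_k^n-m_k$ and $Z^n$ are pairwise orthogonal in mean square, and each has second moment at most $n$. By Cauchy–Schwarz,

$$\mathbb E\Big\langle Z^n+\sum_{k>j}g_k(X_k^n-m_k),\,G\Big\rangle\le n\,a(S_j).\tag{16}$$

To treat $m_k$, draw $J_k'$ from the law of $J_k$ given $J_1^{k-1}$, conditionally independently of everything else. By data processing, $I(J_k';G)\le nd_k$. A distribution with mean $v$ has divergence at least $\|v\|^2/2$ from $\mathcal N(0,I_n)$, so $\mathbb E\|\mathbb E[G|J_k']\|^2\le2nd_k$. This second moment is also at most $n$, and hence at most $2n\delta_k$. Therefore

$$\mathbb E\langle m_k,G\rangle=\mathbb E\langle x_k^n(J_k'),G\rangle=\mathbb E\big\langle x_k^n(J_k'),\mathbb E[G|J_k']\big\rangle\le n\sqrt{2\delta_k}.\tag{17}$$

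Inequalities (16) and (17) give $\mathbb E\langle V,G\rangle\le n\,(a(S_j)+b(S_j,\delta))$. By (14) and (15), $R-\epsilon_n\le\phi(S_j,\delta)$. The vector $\delta$ does not depend on $j$, so (13) gives $R-\epsilon_n\le\Phi$. ∎

## Appendix B: Proof of (7)

Fix $1\le x\le N$, and let $\mathcal B$ be the set of parts with $|A_p|>N/x$. Summing the $N$ link constraints gives $\sum_p|A_p|R_p\le N$. The total rate $R_{\mathcal B}$ of the parts in $\mathcal B$ is therefore at most $x$. When $x=1$, the set $\mathcal B$ is empty and $R_{\mathcal B}=0$.

Reveal $M_{\mathcal B}$ to the destination. Fano's inequality and the Gaussian maximum-entropy bound give

$$R-\epsilon_n\le R_{\mathcal B}+\frac1n\sum_t\tfrac12\log\Big(1+\mathbb E\operatorname{Var}\Big(\sum_kX_{kt}\,\Big|\,M_{\mathcal B}\Big)\Big).\tag{18}$$

Fix $t$. Starting from $M_{\mathcal B}$, expose the remaining parts one at a time. Let $\xi_{kp}$ be the change in the conditional expectation of $X_{kt}$ when part $p$ is exposed. Because the parts are independent, $\xi_{kp}=0$ unless $X_{kt}$ depends on $M_p$.

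A private part affects at most one relay, and an inactive common part affects none. An active part outside $\mathcal B$ affects at most $\sigma_t=Ne^{-u_t(x)}\ge1$ relays, by the definition of $u_t(x)$. Orthogonality of martingale increments and Cauchy–Schwarz now give

$$\mathbb E\operatorname{Var}\Big(\sum_kX_{kt}\,\Big|\,M_{\mathcal B}\Big)=\sum_{p\notin\mathcal B}\mathbb E\Big(\sum_k\xi_{kp}\Big)^2\le\sigma_t\sum_k\sum_{p\notin\mathcal B}\mathbb E\,\xi_{kp}^2\le\sigma_tP_t,$$

where $P_t=\sum_k\mathbb EX_{kt}^2$ has time average at most $N$.

Substitute this into (18), use $1+\sigma_tP_t\le\sigma_t(1+P_t)$, and apply Jensen's inequality. We obtain

$$R-\epsilon_n\le R_{\mathcal B}+\tfrac12\log\big(N(N+1)\big)-\frac1{2n}\sum_tu_t(x).$$

The bound $R_{\mathcal B}\le x$ gives the first inequality of (7). Taking $x=1$, where $R_{\mathcal B}=0$ and $u_t(1)=y_{t,1}$, gives the second. ∎
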